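# How Long It Takes to Return to the Expert in Offline Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yue et al. (2024) exploit imperfect demonstrations by cloning the $K$ actions that precede each visit to an expert state. Every selected example leads back to the expert within $K$ steps, and we ask *how long the cloned policy takes*. For deterministic dynamics and arbitrary datasets of $n$ selected segments, we determine the worst-case expected return time up to a factor $1+o(1)$, for all $K=n^{o(1)}$. It is $(K-\log^*n)^2\log n/(2\pi^2)$ when $K-\log^*n\to\infty$, and $\log n/\log^{(K)}n$ when $K$ is fixed. Sample weights that differ by at most a factor $e$ reduce it to $O(K\log(nK))$ on every dataset, and geometric weights are asymptotically optimal among monotone weights of a given range. For a single Markov demonstrator, we prove a sharp population bound that is linear in $K$ without reweighting, together with a guarantee under stochastic dynamics.

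## 1. Introduction

Behavior Cloning (BC) gives no guidance at states that the expert never visited. ILID (Yue et al., 2024) fills this gap with imperfect demonstrations. It finds their visits to expert states, rolls back $K$ steps from each visit, and clones the actions found there. Its experiments use $K=20$, whereas its theory treats a single transition into an expert state.

This leaves a basic question: *if every selected segment returns within $K$ steps, how soon does their clone return?* For $K=1$ it returns at once. For larger $K$ it can switch segments wherever they cross, leaving one that is nearly finished for one that has just begun. The stitching that makes the method useful can therefore postpone recovery many times.

We show that this delay is governed by a convex program in $K$ variables. The contributions are:

- an upper bound on the return time from every covered state, with no assumption on the demonstrators and no dependence on the number of states (Theorem 4.1);
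- datasets that attain the bound, including its leading constant (Theorem 4.2);
- the resulting rates, and an optimal reweighting that saves a factor of order $K$ (Corollary 4.3);
- a sharper bound for one Markov demonstrator, with an extension to stochastic dynamics (Theorem 4.8).

## 2. Related Work

Returning to demonstrated states also underlies the methods of Luo et al. (2020) and Cideron et al. (2023). Wang et al. (2025) extend ILID with a backward search and apply a decay factor to the retrieved samples. Discounting is thus an existing heuristic, and our contribution is to quantify its effect and prove its optimality.

It is classical that the stationary policy fitted to an occupancy measure reproduces that measure from the same initial distribution (Altman, 1999). The unweighted clone therefore returns within $K$ steps on average over the *first* states of the segments. Recovery, however, starts wherever the agent happens to be. The closest work on other starting states is Lazzati et al. (2026, Appendix C), who observe that cloning demonstrations on a line can produce a random walk. The clone can also be viewed as the collapse of a lifted Markov chain. Chen, Lovász and Pak (1999) showed by a conductance argument that collapsing costs at most a square, up to a logarithm, in mixing time. This anticipates the order of our unweighted upper bound. To our knowledge, the necessity of the logarithm for return times, the sharp constants and the optimal weights are new.

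Cloning successful behavior is also studied in goal-conditioned learning (Ghosh et al., 2021). Russo (2026) proves that conditioning a Markov policy on terminal success cannot lower its success probability. To express a deadline in that framework, the state must include a clock. The rollback clone has no clock, so its deadline moves forward at every step.

## 3. Background and Challenge

**Markov decision process.** We consider finite state and action spaces $\mathcal S,\mathcal A$, dynamics $T$, rewards in $[0,1]$, horizon $H$ and initial distribution $\mu$. The dynamics are deterministic unless stated otherwise. Let $E$ be the set of states in the expert data. The *return time* of a rollout $X_0,X_1,\dots$, continued past $H$ if necessary, is $\tau=\min\{t\ge0:X_t\in E\}$.

Logarithms are natural, $\log^{(j)}$ is the $j$-fold iterate, and $\log^*n=\min\{j:\log^{(j)}n\le1\}$. We write $a\sim b$ when $a/b\to1$. Throughout, $K\ge2$.

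**Rollback selection.** For each expert state in an imperfect trajectory, ILID selects up to $K$ preceding state-action pairs, and it masks those whose state lies in $E$. The remaining pairs split into runs of non-expert states, each followed by an expert state. We call these runs *windows* and count them with multiplicity. Window $i\in\{1,\dots,n\}$ is a path
$$x_{i,\ell_i}\to\cdots\to x_{i,1}\to x_{i,0},\qquad 1\le\ell_i\le K,$$
in which only $x_{i,0}$ belongs to $E$. The *sample* $(i,k)$ consists of $x_{i,k}$ and the action $a_{i,k}$ leading to $x_{i,k-1}$. We call $k$ its *label*.

Let $C$ be the set of non-expert states occurring in the windows. For $s\in C$, let $\rho(s)\ge1/n$ be the fraction of windows that visit $s$.

**Weighted behavior cloning.** Give label $k$ a weight $w_k$, where $1=w_1\ge\cdots\ge w_K=1/W$. We call $W$ the *range* of the weights. On $C$, the maximizer of $\sum_{i,k}w_k\log\pi(a_{i,k}|x_{i,k})$ is
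$$\pi_w(a|x)=\frac1{N(x)}\sum_{i,k}w_k\mathbf 1(x_{i,k}=x,\ a_{i,k}=a),\qquad N(x)=\sum_{i,k}w_k\mathbf 1(x_{i,k}=x).$$
Equivalently, the clone picks a sample at its current state with probability proportional to its weight, and moves to that sample's successor. ILID uses the *flat* weights $w_k\equiv1$.

**Challenge.** Take a corridor of $K$ states with an expert state beyond each end, and two windows that cross it in opposite directions. As in Lazzati et al. (2026), the flat clone is a simple random walk, which needs about $K^2/4$ steps from the middle. Larger datasets offer many more ways to switch windows. We seek
$$\tau_w^*(n)=\sup\ \mathbb E_{\pi_w}[\tau\mid X_0=s],$$
where the supremum is over deterministic MDPs, collections of at most $n$ windows, and $s\in C$.

## 4. Return Time of Rollback Cloning

We first treat arbitrary data, and then data generated by one Markov policy.

### 4.1. Learning from Arbitrary Demonstrations

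For $G\in[0,\infty)^K$ and $L\ge0$, define
$$\Phi_w(G)=\sum_{k=2}^KG_k\log\frac{G_k/w_k}{G_{k-1}/w_{k-1}},\qquad \Psi_w(L)=\max\Big\{\sum_{k=1}^KG_k:\ G_1=1,\ \Phi_w(G)\le L\Big\}.$$
A term with $G_k=0$ is zero, and a term with $G_k>0=G_{k-1}$ is infinite.

**Theorem 4.1.** *For every collection of windows and every starting state $s\in C$,*
$$\mathbb E_{\pi_w}[\tau]\le\Psi_w\Big(\log\frac{WK}{\rho(s)}\Big).$$
*In particular,*
$$\mathbb E_{\pi_w}[\tau]\le\Big(2+\log\frac K{\rho(s)}\Big)\cdot\begin{cases}(K+1)^2/9,&\text{if }w_k\equiv1,\\ K,&\text{if }w_k=e^{-(k-1)/(K-1)}.\end{cases}\tag{1}$$

*Sketch of proof.* Let $G_k$ be the expected number of times the clone uses label $k$, so that $G_1=1$ and $\mathbb E[\tau]=\sum_kG_k$. We telescope the log-ratio of the clone's occupancy to the data's occupancy along a rollout. The log-sum inequality then bounds $\Phi_w(G)$. See Appendix A.1.

Although the program ignores how the windows intersect, it is asymptotically exact.

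**Theorem 4.2.** *Let $n\to\infty$, and let $K$ and $w$ depend on $n$ in any way such that $\log(KW)=o(\log n)$. Then*
$$\tau^*_w(n)\sim\Psi_w(\log n).$$

*Sketch of proof.* Take an optimizer $G$ and a window on the real line that visits the heights $\log(G_k/w_k)$. Include its translate by $z$ with multiplicity proportional to $e^{-z}$. The clone then draws almost independent labels with probabilities proportional to $G_k$. After a small perturbation of $G$, it drifts down through a distance of nearly $\log n$ before it is likely to draw label $1$. See Appendix A.2.

Solving the program, as we do in Appendix A.3, gives the following rates.

**Corollary 4.3.** *Let $n\to\infty$ with $\log K=o(\log n)$.*

*(a) If $K$ is fixed, then*
$$\tau^*_{\rm flat}(n)\sim\frac{\log n}{\log^{(K)}n}.$$

*(b) If $K-\log^*n\to\infty$, then*
$$\tau^*_{\rm flat}(n)\sim\frac{(K-\log^*n)^2}{2\pi^2}\,\log n.$$

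*(c) Fix $W>1$ and suppose $K/\log^*n\to\infty$. Over nonincreasing weights of range at most $W$,*
$$\inf_w\tau^*_w(n)\sim\frac{K\log n}{\log W},$$
*and the geometric weights $w_k=W^{-(k-1)/(K-1)}$ attain this rate.*

Return times translate into a multi-step imitation guarantee. Write $V^\pi(s)$ for the $H$-step value and $V^\pi$ for its mean under $\mu$. For the expert policy $\pi_e$, let $\delta_E=\max\{V^{\pi_e}(s)-V^{\pi_e}(x):\mu(s)>0,\ x\in E\}$.

**Corollary 4.4.** *Suppose $\pi_e$ is stationary and deterministic and never leaves $E$, as happens when its demonstrations end in absorbing goals. Let $\pi$ follow $\pi_e$ on $E$ and $\pi_w$ on $C$, with $w_k=e^{-(k-1)/(K-1)}$. Then*
$$V^{\pi_e}-V^\pi\le H\,\mu\big(\mathcal S\setminus(E\cup C)\big)+\mu(C)\big(\delta_E+2K+K\log(nK)\big).$$

*Proof.* A start in $E$ loses nothing, and a start outside $E\cup C$ loses at most $H$. From $s\in C$, the policy collects at least $V^{\pi_e}(X_\tau)-\tau$. Apply (1) with $\rho(s)\ge1/n$. ∎

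With $n_e$ expert trajectories, $\mathbb E[\mu(C)]\le|\mathcal S|/(en_e)$ by the missing-mass bound used in Yue et al. (2024, Corollary 4.3).

*Remark 4.5.* Always copying the smallest available label returns within $K$ steps, but this is a limit in which $W\to\infty$. Bounded weights keep all samples in the loss, which matters when the policy is fitted approximately. If $\hat\pi$ has weighted average excess log-loss $\varepsilon_{\rm fit}$, the KL divergence between the paths of $\pi_w$ and $\hat\pi$, from $s$ until return, is at most $WK^2\varepsilon_{\rm fit}/\rho(s)$ (Appendix A.1).

*Remark 4.6.* Multiplicities are essential. Consider the windows $j\to1\to2\to\cdots\to K-1\to E$ for $1\le j\le K-1$. If duplicate samples are deleted, each state advances or resets with probability $1/2$. The expected return time from state $1$ becomes $2^K-2$.

*Remark 4.7.* The proofs use only that the windows are paths of length at most $K$ ending in $E$. The results therefore also describe ordinary tabular BC on goal-reaching demonstrations of length at most $K$.

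### 4.2. Learning from a Single Markov Demonstrator

Several experiments of Yue et al. (2024) take their imperfect data from a random policy. For such data, the quadratic delay is absent at the population level.

Allow stochastic dynamics, and let $\pi_b$ be a stationary behavior policy. Define
$$h(x)=\Pr\nolimits_{\pi_b}(\tau\le K\mid X_0=x),\qquad q(x,a)=\Pr\nolimits_{\pi_b}(\tau\le K\mid X_0=x,\ A_0=a).$$
Suppose a logged pair is kept, once, exactly when its next $K$ states include an expert state. At $x\notin E$ with $h(x)>0$, the population clone is
$$\pi(a|x)=\pi_b(a|x)\,q(x,a)/h(x).$$
It may act arbitrarily elsewhere.

**Theorem 4.8.** *Start at $s\notin E$ with $h(s)>0$.*

*(a) In every finite MDP, $\mathbb E_\pi[e^{-\lambda\tau/K}]\ge e^{-\lambda}h(s)$ for all $\lambda\in(0,1]$. Consequently,*
$$\Pr\nolimits_\pi(\tau<\infty)\ge h(s),\qquad \Pr\nolimits_\pi\Big(\tau\le2K\log\frac{10}{h(s)}\Big)\ge\frac{h(s)}2.$$

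*(b) Under deterministic dynamics,*
$$\mathbb E_\pi[\tau]\le K\Big(1+\log\frac1{h(s)}\Big).$$
*For every fixed value of $h(s)\in(0,1)$, there are instances attaining this bound up to a factor $1-o(1)$ as $K\to\infty$.*

*Sketch of proof.* Moving the deadline forward by one step raises the conditional expected time to return. The increase is at most $K$ times the accompanying increase in the log-probability of success, and that log-probability cannot exceed zero. A change of measure handles stochastic transitions. See Appendix A.4.

## 5. Conclusion and Future Work

A policy cloned from $K$-step recoveries can need order $K^2\log n$ steps to recover, and we have determined this worst case to first order. Geometric weights of constant range save a factor of order $K$ while keeping the same samples and the same stationary policy class.

The analysis is tabular, assumes that expert states are identified exactly, and concerns a policy that samples its actions. Theorem 4.8 also assumes unlimited data. Whether flat weights give $O(K\log(nK))$ in expectation for finite samples from one Markov demonstrator remains open.

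## References

Altman, E. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.

Chen, F., Lovász, L., and Pak, I. Lifting Markov chains to speed up mixing. *STOC*, 1999.

Cideron, G., et al. Get back here: Robust imitation by return-to-distribution planning. arXiv:2305.01400, 2023.

Ghosh, D., et al. Learning to reach goals via iterated supervised learning. *ICLR*, 2021.

Lazzati, F., Stachowicz, K., Chen, W., Metelli, A. M., Wagenmaker, A., and Levine, S. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547, 2026.

Luo, Y., Xu, H., and Ma, T. Learning self-correctable policies and value functions from demonstrations with negative sampling. *ICLR*, 2020.

Pomeau, Y. and Manneville, P. Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics*, 74, 1980.

Russo, D. Success conditioning as policy improvement: The optimization problem solved by imitating success. *ICML*, 2026.

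Wang, S., et al. Robust offline imitation learning through state-level trajectory stitching. arXiv:2503.22524, 2025.

Yue, S., Liu, J., Hua, X., Ren, J., Lin, S., Zhang, J., and Zhang, Y. How to leverage diverse demonstrations in offline imitation learning. *ICML*, 2024.

## A. Detailed Proofs

We begin with elementary properties of the program. The function $\Phi_w$ is lower semicontinuous, convex and positively homogeneous, hence subadditive. With $\theta_k=\log(w_{k-1}/w_k)\ge0$,
$$\Phi_w(G)=\Phi_{\rm flat}(G)+\sum_{k=2}^K\theta_kG_k,\qquad\sum_{k=2}^K\theta_k=\log W.\tag{2}$$
Also, for $a,b\ge0$,
$$a\log(a/b)\ge2(a-\sqrt{ab})\ge a-b.\tag{3}$$

Let $G_1=1$ and $Z=\sum_kG_k$. The adjacency matrix of a path on $K$ vertices has largest eigenvalue $2\cos\frac\pi{K+1}$. The first inequality in (3) therefore gives
$$\Phi_{\rm flat}(G)\ge2(Z-1)-2Z\cos\frac\pi{K+1}=4Z\sin^2\frac{\pi}{2K+2}-2\ge\frac{9Z}{(K+1)^2}-2,$$
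where we used $\sin x\ge3x/\pi$ on $[0,\pi/6]$. By (2), for every $w$,
$$\Psi_w(L)\le(K+1)^2(L+2)/9.\tag{4}$$

Inequality (3) also gives $\Phi_{\rm flat}(G)\ge G_K-G_1\ge-1$. For geometric weights of range $W>1$, (2) then yields
$$\Psi_w(L)\le1+(K-1)(L+1)/\log W.\tag{5}$$

The feasible set is compact and contains $(1,0,\dots,0)$, so the maximum exists. The function $\Psi_w$ is positive, nondecreasing and concave on $[0,\infty)$. Hence
$$\Psi_w(cL)\le c\,\Psi_w(L)\qquad\text{for }c\ge1.\tag{6}$$

### A.1. Proof of Theorem 4.1

The clone stays in the finite set $C$ until it enters $E$, and it can reach $E$ from every state of $C$. Thus $\mathbb E[\tau]<\infty$. Define
$$g(x)=\frac{\mathbb E[\#\{t<\tau:X_t=x\}]}{N(x)}\quad(x\in C),$$
set $g=0$ on $E$, and write $g_{i,k}=g(x_{i,k})$.

Sample $(i,k)$ is used $w_kg_{i,k}$ times in expectation. Put $G_k=w_k\sum_{i:\ell_i\ge k}g_{i,k}$. Then $\sum_kG_k=\mathbb E[\tau]$, and $G_1=1$ because label $1$ is used exactly once. For any real function $\varphi$ vanishing on $E$, telescoping along the rollout gives
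$$\varphi(s)=\sum_{i,k}w_kg_{i,k}\big(\varphi(x_{i,k})-\varphi(x_{i,k-1})\big).\tag{7}$$

**Bounding $g(s)$.** Take $\varphi=g$ in (7), and consider one window, dropping the index $i$. Since $g_0=0$, summation by parts gives
$$\sum_{k=1}^\ell w_kg_k(g_k-g_{k-1})=\frac12\sum_{k=1}^\ell w_k(g_k-g_{k-1})^2+\frac12w_\ell g_\ell^2+\frac12\sum_{k=1}^{\ell-1}(w_k-w_{k+1})g_k^2.$$
With $g_{\ell+1}=0$, this is at least $\frac1{2W}\sum_{k=1}^{\ell+1}(g_k-g_{k-1})^2\ge0$.

If the window visits $s$, the sequence $g_0,\dots,g_{\ell+1}$ has total variation at least $2g(s)$. By Cauchy–Schwarz, the window then contributes at least $2g(s)^2/(W(K+1))$. There are $n\rho(s)$ such windows, and the sum over all windows is $g(s)>0$. Therefore
$$ng(s)\le\frac{W(K+1)}{2\rho(s)}\le\frac{WK}{\rho(s)}.\tag{8}$$

**Bounding $\Phi_w(G)$.** Now take $\varphi=\log(ng)$ where $g>0$, and $\varphi=0$ elsewhere. If $k\ge2$ and $g_{i,k}>0$, then $g_{i,k-1}>0$. So (7) reads
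$$\log(ng(s))=\sum_ig_{i,1}\log(ng_{i,1})+\sum_{k=2}^Kw_k\sum_{i:\ell_i\ge k}g_{i,k}\log\frac{g_{i,k}}{g_{i,k-1}}.$$
The first sum is nonnegative because $(g_{i,1})_i$ is a probability vector on $n$ points. For $k\ge2$,
$$\sum_{i:\ell_i\ge k}g_{i,k}=\frac{G_k}{w_k},\qquad\sum_{i:\ell_i\ge k}g_{i,k-1}\le\frac{G_{k-1}}{w_{k-1}}.$$
The log-sum inequality therefore gives $\Phi_w(G)\le\log(ng(s))$. Together with (8), this proves the first claim. The bounds in (1) follow from (4) and from (5) with $W=e$. ∎

**The bound in Remark 4.5.** For $x\in C\setminus\{s\}$, counting arrivals gives $N(x)g(x)=\sum w_kg_{i,k}$, summed over the samples whose successor is $x$. These samples have total weight at most $N(x)$, because $w_k\le w_{k-1}$. So if $x\ne s$ maximizes $g$, all its predecessors do too. Following a path back to $s$ shows that $\max g=g(s)$.

By the chain rule and (8), the divergence between the paths is
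$$\sum_xg(x)N(x)\,\mathrm{KL}\big(\pi_w(\cdot|x)\,\|\,\hat\pi(\cdot|x)\big)\le g(s)\,nK\varepsilon_{\rm fit}\le WK^2\varepsilon_{\rm fit}/\rho(s).$$

### A.2. Proof of Theorem 4.2

Write $L=\log n$. The upper bound follows from Theorem 4.1, $\rho(s)\ge1/n$ and (6). For the lower bound, fix $\varepsilon\in(0,1/10)$.

**Perturbing an optimizer.** Let $G$ attain $\Psi_w(L)$. Applying (3) to the terms with $k\ge3$ gives $G_2\log G_2-G_2\le L$, so $G_2=o(L)$. Define
$$F=(\varepsilon,\ G_2+1,\ \dots,\ G_K+1),\qquad Z=\sum_kF_k\ge\Psi_w(L).$$
By subadditivity and $\Phi_w(1,\dots,1)=\log W$,
$$\Phi_w(F)\le L+\log W+(G_2+1)\log(2/\varepsilon)=(1+o(1))L.$$
By (4), $\log Z=o(L)$. Set
$$p_k=F_k/Z,\qquad y_k=\log\frac{F_k}{\varepsilon w_k},\qquad Y=\log\frac{ZW}\varepsilon.$$
Then $0\le y_k\le Y$ and $Y=o(L)$.

**An auxiliary walk.** Draw a label $k$ from $p$. Let $\Delta=y_{k-1}-y_k$ if $k\ge2$, and $\Delta=0$ if $k=1$. Then $\mathbb E[\Delta]=-\Phi_w(F)/Z$, and
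$$\mathbb E[e^\Delta]=p_1+\sum_{k=2}^Kp_{k-1}\frac{w_k}{w_{k-1}}\le p_1+1-p_K\le1.$$
In particular, $\mathbb E[\Delta]\le0$.

For $u\ge-Y$ we have $u^2\le(Y+2)(e^u-1-u)$. This is immediate for $u\ge0$, and for $u=-v<0$ it follows from $e^{-v}\ge(2-v)/(2+v)$. Consequently,
$$\mathbb E[\Delta^2]\le(Y+2)\,\Phi_w(F)/Z.$$

Draw $t=\lfloor(1-5\varepsilon)Z\rfloor$ independent labels, and let $\Sigma_j$ be the sum of the first $j$ increments. For large $n$, we have $\mathbb E[\Sigma_j]\in[-(1-4\varepsilon)L,0]$ for all $j\le t$, and $\operatorname{Var}(\Sigma_t)\le(Y+2)L=o(L^2)$. By Kolmogorov's maximal inequality, with probability $1-o(1)$,
$$(1-2\varepsilon)L+\Sigma_j\in\big[\tfrac32\varepsilon L,\ (1-\tfrac32\varepsilon)L\big]\qquad\text{for all }j\le t.\tag{9}$$
The probability that label $1$ appears is at most $tp_1\le\varepsilon$.

**The dataset.** Let $\eta=1/(ZL)$ and $B=(1-\varepsilon)L$. Round each $y_k$ down to $\bar y_k\in\eta\mathbb Z$. The states are the points of $\eta\mathbb Z\cap[0,B+Y]$ and one absorbing expert state $s_e$. From a grid point, action $1$ leads to $s_e$. Action $k\ge2$ adds $\bar y_{k-1}-\bar y_k$, or does nothing if the result is out of range.

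For each $z\in\eta\mathbb Z\cap[0,B]$, include $\lceil e^{B-z}/\eta\rceil$ copies of the trajectory
$$z+\bar y_K\to\cdots\to z+\bar y_1\to s_e,$$
which takes actions $K,\dots,1$. Rollback selection turns each trajectory into one window. The number of windows is at most
$$(B/\eta+1)\cdot2e^B/\eta=e^{(1-\varepsilon)L+o(L)},$$
which is at most $n$ for large $n$.

**Coupling.** At a state $x\in[Y,B]$, label $k$ comes from the offset $z=x-\bar y_k\in[0,B]$. Its total weight is
$$w_k\big\lceil e^{B-x+\bar y_k}/\eta\big\rceil\in\frac{e^{B-x}}{\varepsilon\eta}\,F_k\cdot[e^{-\eta},e^{\eta}].$$
The clone's label distribution at $x$ is therefore within $2\eta$ of $p$ in total variation.

Start the clone at a grid point within $\eta$ of $(1-2\varepsilon)L$. While it is in $[Y,B]$, couple its labels with the independent ones. The probability of a disagreement in $[Y,B]$ during $t$ steps is at most $2\eta t\le2/L$.

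While the labels agree and differ from $1$, the clone's position after $j$ steps is within $(j+1)\eta\le2/L$ of $(1-2\varepsilon)L+\Sigma_j$. On the event (9), this position lies in $[Y,B]$ for large $n$. Hence $\Pr(\tau>t)\ge1-\varepsilon-o(1)$, and
$$\tau_w^*(n)\ge(1-\varepsilon-o(1))(1-5\varepsilon)\Psi_w(L).$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

### A.3. Proof of Corollary 4.3

By Theorem 4.2, it suffices to evaluate $\Psi_w(L)$ at $L=\log n$.

**The dual program.** For $\lambda\ge0$, define
$$u_0=0,\qquad u_{j+1}=\exp(u_j+\lambda-1),\qquad U(\lambda)=u_{K-1}.$$
For $u>0$ we have $a\log(a/b)\ge(1+\log u)a-ub$, with equality when $a=ub$. Taking $u=u_{K+1-k}$ gives
$$G_k\log\frac{G_k}{G_{k-1}}\ge(\lambda+u_{K-k})G_k-u_{K+1-k}G_{k-1}.$$
These inequalities telescope over $k=2,\dots,K$, and they can all be equalities at once. Thus
$$\min_{G:\,G_1=1}\Big(\Phi_{\rm flat}(G)-\lambda\sum_{k=2}^KG_k\Big)=-U(\lambda).$$
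The all-ones vector is strictly feasible for $L>0$, so Lagrange duality yields
$$\Psi_{\rm flat}(L)=1+\inf_{\lambda>0}\frac{L+U(\lambda)}\lambda.\tag{10}$$

Suppose that $\lambda_*=o(L)$ and that, for every fixed $\varepsilon\in(0,1)$ and large $n$,
$$U((1-\varepsilon)\lambda_*)=o(L),\qquad U((1+\varepsilon)\lambda_*)\ge L+1.\tag{11}$$
We claim that $\Psi_{\rm flat}(L)\sim L/\lambda_*$. The upper bound follows by taking $\lambda=(1-\varepsilon)\lambda_*$ in (10).

For the lower bound, put $\lambda_+=(1+\varepsilon)\lambda_*$. If $\lambda\le\lambda_+$, the ratio in (10) is at least $L/\lambda_+$. If $\lambda>\lambda_+$, convexity of $U$ and $0\le U(0)\le1$ show that it is at least
$$\frac{U(\lambda)-U(0)}\lambda\ge\frac{U(\lambda_+)-U(0)}{\lambda_+}\ge\frac L{\lambda_+}.$$
This proves the claim.

**Part (a).** Fix $K$ and let $\lambda\to\infty$. We have $\log u_1=\lambda-1$, and $\log u_{j+1}=(1+o(1))u_j$ for $j\ge1$. Induction gives $\log^{(K-1)}U(\lambda)=\lambda-1+o(1)$.

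Take $\lambda_*=\log^{(K-1)}L=\log^{(K)}n$. Since $\log^{(K-1)}(cL)=\lambda_*+O(1)$ for each fixed $c>0$, condition (11) holds.

**Part (b).** Let $J(\lambda)=\min\{j:u_j\ge3\}$. We first show that
$$J(\lambda)\sim\pi\sqrt{2/\lambda}\qquad(\lambda\downarrow0).\tag{12}$$
This is the standard passage estimate near a tangent bifurcation (Pomeau and Manneville, 1980), and we include the argument.

The sequence $z_j=u_j-1$ starts at $-1$ and has increments $b(z_j)$, where $b(z)=e^{z+\lambda}-1-z>0$. Fix a small $r>0$ and let $\lambda\le r^2$. Since $b(z)\ge e^z-1-z$, the sequence spends $O_r(1)$ steps in $[-1,2]\setminus[-r,r]$. It enters $[-r,r]$ at a point no larger than $e^{-r+r^2}-1\le-r/2$.

On $[-r,r]$ we have $b(z)=(1+O(r))(\lambda+z^2/2)$, and $\lambda+z^2/2$ varies by a factor $1+O(r)$ over one step. Consider
$$A(z)=\sqrt{2/\lambda}\,\arctan\big(z/\sqrt{2\lambda}\big),\qquad A'(z)=\frac1{\lambda+z^2/2}.$$
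Each step from $[-r,r]$ increases $A$ by $1+O(r)$. The total increase from entry to exit is $(1+o(1))\pi\sqrt{2/\lambda}$. Letting $\lambda\downarrow0$ and then $r\downarrow0$ proves (12).

For $\lambda\le1$ we have $3\le u_J\le e^3$. For $j\ge J$,
$$u_{j+1}\le e^{u_j},\qquad u_{j+1}-2\ge e^{u_j-1}-2\ge e^{u_j-2}.$$
It follows, with an absolute implied constant, that
$$\log^*U(\lambda)=\max\{K-J(\lambda),0\}+O(1).$$

Let $D=K-\log^*n\to\infty$ and $\lambda_*=2\pi^2/D^2$. By (12), $J((1\pm\varepsilon)\lambda_*)\sim D/\sqrt{1\pm\varepsilon}$. Hence
$$\log^*U((1\pm\varepsilon)\lambda_*)-\log^*n\to\pm\infty.$$
For large $n$, this gives $U((1+\varepsilon)\lambda_*)\ge n$ and $U((1-\varepsilon)\lambda_*)\le\log\log n$. So (11) holds.

**Part (c).** The upper bound is (5). For the lower bound, fix $\varepsilon\in(0,1)$ and set
$$K'=\lfloor\varepsilon K\rfloor,\qquad M=(1-\varepsilon)L/\log W.$$
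Take an optimizer of the flat program with $K'$ coordinates and budget $\varepsilon L$. By part (b), applied with $n^\varepsilon$ in place of $n$, its coordinates sum to $(1+o(1))\varepsilon LK'^2/(2\pi^2)$. Its largest coordinate therefore exceeds $M$ for large $n$.

A convex combination with $(1,0,\dots,0)$ has largest coordinate exactly $M$ and remains feasible. Insert $K-K'$ copies of that coordinate next to it. This leaves $\Phi_{\rm flat}$ unchanged and produces $G\in[0,M]^K$ with $G_1=1$.

For any nonincreasing weights of range at most $W$, (2) gives $\Phi_w(G)\le\varepsilon L+M\log W=L$. Thus
$$\Psi_w(L)\ge(K-K')M\ge(1-\varepsilon)^2KL/\log W.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

### A.4. Proof of Theorem 4.8

**A potential.** For the behavior policy started at $x$, define
$$h^-(x)=\Pr(\tau\le K-1),\qquad m(x)=\mathbb E[\tau\mid\tau\le K],\qquad m^-(x)=\mathbb E[\tau\mid\tau\le K-1].$$
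On $E$, we have $h=h^-=1$ and $m=m^-=0$. On $\{h>0\}$, put $\varphi=\lambda m/K-\log h\ge0$.

Wherever $h^->0$,
$$m=\frac{h^-}hm^-+\Big(1-\frac{h^-}h\Big)K\le m^-+K\log\frac h{h^-}.$$
Since $\lambda\le1$, this implies
$$\varphi\le\lambda m^-/K-\log h^-.\tag{13}$$

For $x\notin E$ with $h(x)>0$, define
$$Q(a,y|x)=\pi_b(a|x)\,T(y|x,a)\,h^-(y)/h(x).$$
This is the law of the first behavior transition given $\tau\le K$. Its action marginal is $\pi(\cdot|x)$, it moves only to states with $h^->0$, and $m(x)=1+\mathbb E_Q[m^-(y)]$.

The density of $Q$ with respect to the clone's true transition law $\pi(a|x)T(y|x,a)$ is $h^-(y)/q(x,a)$. Let
$$d(x)=\mathbb E_Q\Big[\log\frac{h^-(y)}{q(x,a)}\Big]\ge0$$
be the corresponding KL divergence. By (13),
$$\varphi(x)-\mathbb E_Q[\varphi(y)]\ge\frac\lambda K+\mathbb E_Q\Big[\log\frac{h^-(y)}{h(x)}\Big]=\frac\lambda K+d(x)+\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_b(\cdot|x)\big).$$
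Sum this along the chain $Q$ started at $s$. Since $\varphi\ge0$, monotone convergence gives
$$\mathbb E_Q\Big[\frac{\lambda\tau}K+\sum_{t<\tau}d(X_t)\Big]\le\varphi(s)\le\lambda+\log\frac1{h(s)}.\tag{14}$$

**Part (a).** By (14), $\mathbb E_Q[\tau]<\infty$. A change of measure on finite paths, followed by Jensen's inequality and (14), gives
$$\mathbb E_\pi[e^{-\lambda\tau/K}]\ge\mathbb E_Q\Big[e^{-\lambda\tau/K}\prod_{t<\tau}\frac{q(X_t,A_t)}{h^-(X_{t+1})}\Big]\ge e^{-\lambda}h(s).$$
Letting $\lambda\downarrow0$ proves $\Pr_\pi(\tau<\infty)\ge h(s)$. Taking $\lambda=1/2$ gives $\Pr_\pi(\tau\le t)\ge0.6\,h(s)-e^{-t/(2K)}$, which proves the other consequence.

**Part (b).** Under deterministic dynamics, $Q$ is the clone's transition law. The bound is then (14) with $\lambda=1$.

For tightness, fix $h_0\in(0,1)$. Let $K$ be large, set $j=\lfloor\sqrt K\rfloor$, and choose $r$ with $(1-r)^j=h_0$. The non-expert states are the pairs $(i,k)$ with $0\le i\le j$ and $i+1\le k\le K-1$. The expert state is $(0,0)$.

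At $(i,i+1)$ with $i\ge1$, the behavior policy chooses between two actions:

- with probability $1-r$, it *continues* to $(i-1,i)$;
- with probability $r$, it *restarts* at $(i-1,K-1)$.

Every other non-expert state $(i,k)$ moves to $(i,k-1)$.

From $(i,k)$, a path without restarts takes exactly $k$ steps, and any other path takes at least $K$. Hence $h^-(i,k)=(1-r)^i$. The two actions at each choice have equal values of $q$, so $\pi=\pi_b$.

Start at $s=(j,K-1)$. No restart is possible on the first step, so a path with a restart takes more than $K$ steps, and $h(s)=h_0$. The expected number of restarts is $rj$, and each adds at least $K-1-j$ steps. Since $rj\to\log(1/h_0)$,
$$\mathbb E_\pi[\tau]\ge(K-1-j)(1+rj)=(1-o(1))\,K\Big(1+\log\frac1{h_0}\Big).$$
This completes the proof. ∎
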